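\documentclass[journal]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Tight Curvature Bounds for Projection Maximization with Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider choosing vectors, subject to a matroid of rank $K$, so that a target has the largest possible projection onto their span. Wang, Zhang, Chong, Pezeshki, and Scharf analyzed forward regression for this problem through a forward curvature $\hat\kappa$ and a backward curvature $\bar\kappa$. When $\bar\kappa\le1$, their guarantee is $1-1/e$ for a uniform matroid, but it can be exponentially small for other matroids. We ask how much of this loss is real. For $\bar\kappa\ge1$, we show that the worst-case ratio of forward regression is within a factor $7$ of $1/(1+(\hat\kappa-1)\sum_{i=0}^{K-2}\bar\kappa^i)$. Thus only the backward curvature compounds with the rank. If the unordered elemental curvature is bounded in place of $\hat\kappa$, the ratio improves by a logarithmic factor, and we determine it asymptotically. Both bounds are tight on projection problems built from damped exponentials. For general set functions, the second bound is optimal up to a constant among algorithms with polynomially many queries. Under the sole assumption $\bar\kappa\le1$, the best ratio on a partition matroid with $n$ elements is exactly $1/K$ with $o(n^2)$ queries and $(1+o(1))\ln K/K$ with $O_K(n^2)$ queries.
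\end{abstract}

\section{Introduction}
Let $X$ be a set of $n$ unit vectors in a real Hilbert space, let $\eta$ be a target vector, and let $(X,I)$ be a matroid of rank $K\ge2$. Writing $\mathcal P_\eta(E)$ for the projection of $\eta$ onto $\text{span}(E)$, we study the problem
\begin{align}\label{obj}
\begin{array}{l}
\text{maximize } f(E)=\|\mathcal P_\eta(E)\|^2\\
\text{subject to } E\in I.
\end{array}
\end{align}
We call such an $f$ a \emph{projection objective}. \emph{Forward regression} builds a base by repeatedly adding the feasible element that increases $f$ most. \emph{Orthogonal matching pursuit} (OMP) instead adds the feasible element most correlated with the residual $\eta-\mathcal P_\eta(E)$.

Wang \emph{et al.}~\cite{source} introduced the forward and backward elemental curvatures $\hat\kappa$ and $\bar\kappa$ to analyze these algorithms. Their bound for uniform matroids needs only the smaller curvature, and it gives $1-1/e$ whenever $\bar\kappa\le1$. Their bound for general matroids needs the larger one. For $\hat\kappa>1$ it is
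\begin{equation}\label{old}
1/(1+\hat\kappa^{2K-1}),
\end{equation}
however small $\bar\kappa$ is. What, then, does a small backward curvature guarantee when the matroid is not uniform?

\subsection{Motivating Examples}
The following two objectives have $\bar\kappa\le1$. They are the cases $z_i=1/i$ of Lemma~\ref{lem:real} below. Put $k_\lambda=(1,\lambda,\lambda^2,\ldots)\in\ell^2$ and $\lambda_i=\sqrt{i/(i+1)}$.
\begin{enumerate}
\item Interference Cancellation.

Suppose that $\eta$ is correlated with a primary measurement $k_0$ and uncorrelated with the reference measurements $k_{\lambda_1},\ldots,k_{\lambda_{K-1}}$. The references are worthless alone, but together they multiply the value of $k_0$ by $K$. If the matroid forces a choice between $k_0$ and a slightly better unrelated measurement, forward regression loses nearly a factor $K$.

\item Fitting Damped Exponentials.

For a suitable target, the value of $\{k_{\lambda_i}:i\in E\}$ is $\prod_{i\in E}(1+1/i)-1$. The first $K$ vectors are jointly worth $K$, while their individual values add up to about $\ln K$. No added vector more than doubles the marginal gain of another.
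\end{enumerate}
These losses are far smaller than \eqref{old} allows. We will show that they are the worst possible in their respective classes, the second one asymptotically.

\subsection{Main Contributions}
Theorem~\ref{thm:F} gives the worst-case ratio of forward regression in terms of $\hat\kappa$ and $\bar\kappa$, up to a factor $7$. Theorem~\ref{thm:E} does the same with $\hat\kappa$ replaced by the elemental curvature $\kappa_e$ of~\cite{wang}, and it identifies the leading constant. Both theorems hold for all matroids and are tight for projection objectives. The guarantees extend to OMP.

We then turn to arbitrary algorithms that access a set function through value queries. Theorem~\ref{thm:hard} shows that, with a fixed polynomial number of queries, Theorem~\ref{thm:E} can be improved by at most a constant factor. Theorem~\ref{thm:F} can be improved by an unbounded factor. For partition matroids, Theorems~\ref{thm:hard} and~\ref{thm:alg} determine the order of this factor.

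\section{Curvatures, Matroid, and Related Work}\label{sec:def}
All set functions below are non-decreasing and vanish on $\emptyset$. We write $E+s$ for $E\cup\{s\}$ and $f(J|E)$ for $f(E\cup J)-f(E)$. The letter $O$ denotes an optimal base. A \emph{partition matroid} will always have $K$ parts and allow at most one element from each.

For distinct $s,t\notin E$, let $p$ be the larger and $q$ the smaller of $f(s|E)$ and $f(t|E)$. Put
\[
\Delta=f(t|E+s)-f(t|E),
\]
which is symmetric in $s$ and $t$. Let $\varepsilon>0$. After clearing denominators, bounds on the \textbf{\emph{backward}} and \textbf{\emph{forward}} curvatures of~\cite{source} and on the \textbf{\emph{elemental}} curvature of~\cite{wang} say that, for all $E,s,t$,
\begin{align}
\bar\kappa\le\beta:&\qquad \Delta\le\beta p-q,\label{B}\\
\hat\kappa\le1+\varepsilon:&\qquad \Delta\le\varepsilon p,\label{F}\\
\kappa_e\le1+\varepsilon:&\qquad \Delta\le\varepsilon q.\label{E}
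\end{align}
In~\cite{source} only sets with $|E|\le2K-2$ enter the definitions. Our guarantees use only such sets, and our examples satisfy the inequalities for all $E$. The results therefore hold under either convention.

Let $\cF(\beta,\varepsilon)$ be the class of functions satisfying \eqref{B} and \eqref{F}. Let $\cE(\beta,\varepsilon)$ be the subclass satisfying \eqref{B} and \eqref{E}. We assume throughout that
\[
1\le\beta\le1+\varepsilon.
\]
The upper limit costs nothing, because \eqref{F} implies \eqref{B} with $\beta=1+\varepsilon$. Likewise \eqref{B} implies \eqref{F} with $\varepsilon=\beta$, so for $\cF$ we may also assume $\varepsilon\le\beta$. In particular, $\cF(1,1)$ consists of all functions with $\bar\kappa\le1$.

Our bounds are expressed through
\[
S_i=\sum_{j=0}^{i-1}\beta^j,\quad L_i=1+\varepsilon S_i,\quad y_i=\frac{\varepsilon\beta^{i-1}}{L_{i-1}},
\]
where $S_0=0$. We abbreviate $L=L_K$ and $\kappa=1+\varepsilon$. Direct substitution gives
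\begin{equation}\label{rec}
y_1=\varepsilon,\quad y_{i+1}=\frac{\beta y_i}{1+y_i},\quad L_i=\prod_{j\le i}(1+y_j).
\end{equation}
Since $y_2\le y_1$ and the map in \eqref{rec} is increasing, the sequence $y_i$ is non-increasing.

The backward curvature will be used only through the next lemma.

\begin{Lemma}\label{lem:back}
Suppose that \eqref{B} holds, $|J|\le j$, and $1\le\tau\le j$. For every $E$ there is $T\subset J$ with $|T|\le\tau$ and
\[
f(J|E)\le\frac{S_j}{S_\tau}f(T|E).
\]
In particular, $f(J|E)\le S_j\max_{t\in J}f(t|E)$.
\end{Lemma}
\begin{IEEEproof}
Add the elements of $J\setminus E$ to $E$, always taking one of largest gain. Let $d_1,\ldots,d_j$ be the gains, padded with zeros. By \eqref{B}, $d_{l+1}\le\beta d_l$, so $d_l/\beta^{l-1}$ is non-increasing. Its weighted averages $(d_1+\cdots+d_l)/S_l$ are then non-increasing too. Let $T$ consist of the elements added in the first $\tau$ steps.
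\end{IEEEproof}

\subsection{Related Work}
For submodular functions, the greedy ratios $1-1/e$ for uniform matroids and $1/2$ for general matroids are due to Nemhauser, Wolsey, and Fisher~\cite{nwf,fnw}. Wang, Moran, Wang, and Pan~\cite{wang} obtained $1-(1-1/S_K)^K$ for uniform matroids, with $\beta=\kappa_e$. The closest work is~\cite{source}. It shows that one may take $\beta=\bar\kappa$ in this bound, and it proves \eqref{old}. Our proof of Theorem~\ref{thm:F} applies the argument behind \eqref{old} to an initial segment of the run.

Gatmiry and Gomez-Rodriguez~\cite{gatmiry} proved the ratio $1/(1+c)$ for general matroids when no marginal gain can ever grow by more than a factor $c$. Estimating $c$ from $\kappa_e$ over $2K-1$ additions again gives an expression of the form \eqref{old}.

Another line of work uses the submodularity ratio $\gamma$ of Das and Kempe~\cite{das}. Rank-independent guarantees in terms of $\gamma$ are known for other algorithms~\cite{chen,thiery}, and Ward and Feldman~\cite{ward} showed that the standard greedy algorithm has none. Zhang \emph{et al.}~\cite{zhang} determined its ratio to be
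\[
\Theta\left(\max\left\{\frac\gamma K,\ \frac{\gamma^2}{1+\sqrt{\gamma(1-\gamma)K}}\right\}\right).
\]
Our bounds cannot be obtained by passing through this formula. The second motivating example has $\gamma=O(\ln K/K)$, so for the class $\cE(1,1)$ the formula gives only $O(\ln^2K/K^2)$. The true ratio is asymptotic to $\ln K/K$.

Our query lower bounds hide a random optimal solution, a standard method~\cite{nw,svitkina}. The product formulas in Lemma~\ref{lem:real} are classical facts about Szeg\H{o} kernels and Blaschke products (see, e.g.,~\cite{garnett}). What we add is that they are extremal for the curvatures.

\subsection{Geometric Realization of the Extremal Functions}
We first record some operations that do not increase the curvature bounds.

\begin{Lemma}\label{lem:closed}
Both classes contain all non-negative additive functions. Both are closed under sums of functions on disjoint ground sets, under adding $\delta|E|$ with $\delta\ge0$, and under the truncation $f\mapsto\min(B,f)$ with $B\ge0$.
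\end{Lemma}
\begin{IEEEproof}
Since $\beta\ge1$, inequalities \eqref{B}--\eqref{E} hold whenever $\Delta\le0$. This covers additive functions and pairs $s,t$ from different summands. Adding $\delta|E|$ preserves $\Delta$ and does not decrease any right-hand side. If $f(E+s)\ge B$ or $f(E+t)\ge B$, then the truncated function has $\Delta\le0$. Otherwise truncation preserves $p$ and $q$ and does not increase $\Delta$.
\end{IEEEproof}

Call a sequence $\varepsilon\ge z_1\ge z_2\ge\cdots>0$ \emph{admissible} if $z_{i+1}\le\beta z_i/(1+z_i)$ for all $i$. By \eqref{rec}, $z_i=\theta^iy_i$ is admissible for $0<\theta\le1$. It is strictly decreasing if $\theta<1$.

\begin{Lemma}\label{lem:ridge}
Let $z$ be admissible, and put $c_i=\ln(1+z_i)$ and $c(E)=\sum_{i\in E}c_i$. Let $\psi$ be continuous, piecewise smooth, and non-decreasing, with $e^{-v}\psi'(v)$ non-increasing. Then $f(E)=\psi(c(E))-\psi(0)$ belongs to $\cE(\beta,\varepsilon)$.
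\end{Lemma}
\begin{IEEEproof}
Let $s<t$, so that $p=f(s|E)$ and $q=f(t|E)$. Integrating $\psi'(v+c_s)\le e^{c_s}\psi'(v)$ gives $f(t|E+s)\le(1+z_s)q$, which proves \eqref{E}.

Let $d$ be the right derivative of $\psi$ at $v_1=c(E)+c_s$. Then $\psi'(v)\le de^{v-v_1}$ for $v>v_1$, and the reverse inequality holds for $v<v_1$. Hence
\[
f(t|E+s)\le dz_t\le\beta\frac{dz_s}{1+z_s}\le\beta p,
\]
which is \eqref{B}.
\end{IEEEproof}

For admissible $z$, put $\Pi(E)=\prod_{i\in E,\,i\ge1}(1+z_i)$ and define
\begin{align*}
F_1(E)&=\mathbf 1[0\in E]\,\Pi(E), &&E\subset\{0,\ldots,K-1\},\\
F_2(E)&=\Pi(E)-1, &&E\subset\{1,\ldots,K\}.
\end{align*}

\begin{Lemma}\label{lem:real}
We have $F_2\in\cE(\beta,\varepsilon)$, and $F_1\in\cF(\beta,\varepsilon)$ if $\varepsilon\le\beta$. If the $z_i$ are distinct, both functions are projection objectives.
\end{Lemma}
\begin{IEEEproof}
Lemma~\ref{lem:ridge} with $\psi(v)=e^v$ handles $F_2$. It also handles the pairs $s,t\ge1$ of $F_1$ when $0\in E$, and these pairs have $\Delta=0$ when $0\notin E$. For a pair $\{0,t\}$ we have $p=\Pi(E)$, $q=0$, and $\Delta=z_tp\le\varepsilon p\le\beta p$.

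Now put $\lambda_i=(1+z_i)^{-1/2}$. The vectors $k_0,k_{\lambda_1},\ldots,k_{\lambda_K}$ are linearly independent, so their inner products with $\eta$ can be prescribed. Normalizing them changes no span. For $E\subset\{1,\ldots,K\}$, let $C=[1/(1-\lambda_i\lambda_j)]_{i,j\in E}$ be the Gram matrix, $D=\text{diag}(\lambda_i)_{i\in E}$, and $b=D^{-1}\mathbf 1$. Entrywise one checks that
\[
C-\mathbf 1\mathbf 1^T=DCD,\qquad C+bb^T=D^{-1}CD^{-1}.
\]
Taking determinants gives
\[
1-\mathbf 1^TC^{-1}\mathbf 1=1/\Pi(E),\qquad 1+b^TC^{-1}b=\Pi(E).
\]
The first quantity is the squared distance from $k_0$ to $\text{span}\{k_{\lambda_i}:i\in E\}$. So $F_1$ is realized by $\langle\eta|k_0\rangle=1$ and $\langle\eta|k_{\lambda_i}\rangle=0$. By the second identity, $F_2$ is realized by $\langle\eta|k_{\lambda_i}\rangle=1/\lambda_i$.
\end{IEEEproof}

\section{Results for Greedy Algorithms}
Let $g_1,\ldots,g_K$ be any ordered base, with prefixes $G_i=\{g_1,\ldots,g_i\}$. Define
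\begin{equation}\label{W}
a_i=\max_{\substack{x\notin G_{i-1}\\ G_{i-1}+x\in I}}f(x|G_{i-1}),\qquad W=\sum_{i=1}^Ka_i.
\end{equation}
Then $f(G_i)\le W$ for all $i$, and forward regression has $f(G_K)=W$. We use the standard ordering of the optimal base (see~\cite[Lemma~1]{source}).

\begin{Lemma}\label{lem:order}
The base $O$ can be ordered as $o_1,\ldots,o_K$ so that $f(o_i|G_{j-1})\le a_j$ whenever $j\le i$.
\end{Lemma}
\begin{IEEEproof}
For $i=K,\ldots,1$, use augmentation to choose, among the $i$ unlabeled elements of $O$, an element $o_i\notin G_{i-1}$ with $G_{i-1}+o_i\in I$. By heredity, $o_i$ is a candidate in \eqref{W} at every step $j\le i$.
\end{IEEEproof}

\subsection{Forward Regression}
\begin{Theorem}[Forward and backward curvatures]\label{thm:F}
Let $\varepsilon\le\beta$ and $f\in\cF(\beta,\varepsilon)$. On every matroid of rank $K$, forward regression satisfies $f(O)\le S_Kf(G_K)$ and
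\begin{equation}\label{tau}
f(O)\le\left(1+\kappa^{2\tau-1}\frac{S_K}{S_\tau}\right)f(G_K),\quad1\le\tau\le K.
\end{equation}
Consequently,
\[
f(G_K)\ge\frac{f(O)}{7L_{K-1}}.
\]
No ratio larger than $1/L_{K-1}$ holds, even for projection objectives in $\cF(\beta,\varepsilon)$ on partition matroids.
\end{Theorem}

See Appendix~\ref{app:F} for the proof. The choice $\tau=K$ in \eqref{tau} is \eqref{old}. For $\beta=1$ the ratio has order $1/(1+\varepsilon K)$. If only $\bar\kappa\le\beta$ is known, then $\varepsilon=\beta$ and $L_{K-1}=S_K$, so the worst-case ratio is exactly $1/S_K$.

In the first motivating example, elements of zero gain later become useful. Condition \eqref{E} forbids this, and the ratio improves. Put
\[
\rho=\frac{y_1+\cdots+y_K}{L-1}.
\]
By \eqref{rec}, the numerator lies between $\ln L$ and $\kappa\ln L$.

\begin{Theorem}[Elemental and backward curvatures]\label{thm:E}
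Let $f\in\cE(\beta,\varepsilon)$. On every matroid of rank $K$, forward regression satisfies
\[
f(G_K)\ge\frac\rho7f(O).
\]
If $L\to\infty$ while $\varepsilon$ stays bounded, then $\rho/7$ can be replaced by $(1-o(1))\rho$. No ratio larger than $\rho$ holds, even for projection objectives in $\cE(\beta,\varepsilon)$ on partition matroids.
\end{Theorem}

See Appendix~\ref{app:E} for the proof. For fixed $\beta$ and $\varepsilon$, the worst-case ratio as $K\to\infty$ is therefore asymptotic to
\[
\frac{\ln K}{\varepsilon K}\quad(\beta=1),\qquad\frac{(\beta-1)^2K}{\varepsilon\beta^K}\quad(\beta>1).
\]
The second formula uses $y_i\to\beta-1$.

Taking $\beta=1+\varepsilon$ covers the case where only $\kappa_e>1$ is known. Then $\rho=K/S_K$, which has order $K\kappa_e^{-K}$, in place of the earlier $\kappa_e^{-2K}$. Asymptotically, the uniform-matroid bound of~\cite{wang} thus holds for every matroid.

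\subsection{Orthogonal Matching Pursuit}
Let $\phi$ be the principal angle of~\cite{source}, that is, the least angle between an element of $X$ and the span of at most $2K-2$ others.

\begin{Cor}
For projection objectives, the guarantees of Theorems~\ref{thm:F} and~\ref{thm:E} hold for OMP after the ratios are multiplied by $\sin^2\phi$.
\end{Cor}
\begin{IEEEproof}
Appendices~\ref{app:F} and~\ref{app:E} bound $f(O)$ in terms of $W$ for an arbitrary ordered base. If $r$ is the current residual, the gain of $x$ lies between $\langle r|x\rangle^2$ and $\langle r|x\rangle^2/\sin^2\phi$. So step $i$ of OMP gains at least $a_i\sin^2\phi$, and the output has value at least $W\sin^2\phi$.
\end{IEEEproof}

The additional OMP curvature used in~\cite[Theorem~6]{source} is not needed here.

\section{Results for Arbitrary Algorithms}
We now allow any randomized algorithm that queries values of $f$, on feasible or infeasible sets. The parameters $K,\beta,\varepsilon$ are fixed and $n$ grows, so constants in the query counts may depend on them. The hard instances in this section are general members of the two classes. We do not claim that they are projection objectives.

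\subsection{Limits on Approximation}
\begin{Theorem}[Query lower bounds]\label{thm:hard}
Let $m\ge1$ be an integer. Suppose that an algorithm makes $o(n^{m+1})$ queries and has expected ratio at least $\alpha$ for all partition matroids of rank $K$ and all functions in a given class.
\begin{enumerate}
\item For $\cE(\beta,\varepsilon)$, we have $\alpha\le L_m\rho$. If $m=1$, then $\alpha\le\rho$.
\item For $\cF(\beta,\varepsilon)$ with $\varepsilon\le\beta$ and $m=1$, we have $\alpha\le1/L_{K-1}$.
\item For $\cF(\beta,\varepsilon)$ with $\varepsilon\le1$, we have
\[
\alpha\le C_m\frac{1+\varepsilon\ln L}{L},\qquad C_m=m\max(15,2^m).
\]
\item For $\cF(1,1)$ and $m=2$, we have $\alpha\le(4+\ln K)/K$.
\end{enumerate}
\end{Theorem}

See Appendix~\ref{app:hard} for the proof. Since $L_m$ does not depend on $K$, part~1 shows that forward regression has the optimal order on $\cE(\beta,\varepsilon)$. Among algorithms with $o(n^2)$ queries it also has the optimal leading constant.

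\subsection{Forward Regression with Elimination}
Part~3 exceeds Theorem~\ref{thm:F} by a factor of order $1+\varepsilon\ln L$. On a partition matroid this factor can be gained. A \emph{selector} is a map $\sigma$ that assigns to each non-empty $A\subset\{1,\ldots,K\}$ an index $\sigma(A)\in A$. It represents a guess of which optimal element matters most among the parts in $A$. Algorithm~\ref{alg} repeats forward regression and uses the selector to discard one element after each run.

\begin{algorithm}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Parts $P_1,\ldots,P_K$; oracle for $f$; bound $\beta$.}
\Output{The best recorded base.}
\ForEach{selector $\sigma$}{
$D_j\leftarrow P_j$ for all $j$\;
\While{every $D_j$ is non-empty}{
Run forward regression on $\bigcup_jD_j$, with prefixes $G_i$ and gains $a_i$, and record $G_K$\;
Choose $i\in\{1,\ldots,K\}$ minimizing $U_i=S_i(f(G_i)+S_{K-i}a_{i+1})$, where $a_{K+1}=0$\;
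$A\leftarrow\{j:G_i\cap P_j\ne\emptyset\}$\;
$D_{\sigma(A)}\leftarrow D_{\sigma(A)}\setminus G_i$\;
}}
\caption{Forward Regression with Elimination}\label{alg}
\end{algorithm}

\begin{Theorem}[Partition matroid]\label{thm:alg}
If $\bar\kappa\le\beta$, then Algorithm~\ref{alg} makes $O(K^{2^K+1}n^2)$ queries and returns a base $G$ with
\[
f(G)\ge\max_{1\le k\le K}\frac{1+\ln S_k}{S_K+S_k}\,f(O).
\]
\end{Theorem}

See Appendix~\ref{app:alg} for the proof. The dependence on $K$ makes the algorithm impractical. Its purpose is to show that Theorem~\ref{thm:hard} is tight.

\begin{Cor}
Consider partition matroids of rank $K$.
\begin{enumerate}
\item For $\varepsilon\le1$ and $m\ge2$, the best ratio on $\cF(\beta,\varepsilon)$ with $O(n^m)$ queries is between $1/9$ and $C_m$ times $(1+\varepsilon\ln L)/L$.
\item Under the sole assumption $\bar\kappa\le1$, the best ratio with $o(n^2)$ queries is $1/K$. The best ratio with $O(n^2)$ queries is $(1+o(1))\ln K/K$ as $K\to\infty$.
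\end{enumerate}
\end{Cor}
\begin{IEEEproof}
Theorem~\ref{thm:hard} gives the upper bounds. The first base recorded by Algorithm~\ref{alg} is the output of forward regression, so its ratio is at least $1/(7L)$. For $\varepsilon\le1$ we have $\varepsilon S_K\le L\le2S_K$, so Theorem~\ref{thm:alg} with $k=K$ gives the ratio $\varepsilon\ln L/(2L)$. The larger of these two ratios is at least $(1+\varepsilon\ln L)/(9L)$. For part~2, use $S_K=K$ in Theorem~\ref{thm:F} and $k=\lceil K/\ln K\rceil$ in Theorem~\ref{thm:alg}.
\end{IEEEproof}

\section{Conclusions}
The two curvatures play different roles under a matroid constraint. The backward curvature sets the growth rate of the loss, while the forward curvature enters only linearly. The condition $\bar\kappa\le1$ gives $1-1/e$ on a uniform matroid. On a partition matroid it gives $1/K$ for forward regression, and at most order $\ln K/K$ for any algorithm with a fixed polynomial number of queries.

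Two questions remain open. We do not know whether the gain of Algorithm~\ref{alg} is available for every matroid, or in time polynomial in $K$. We also do not know whether a computational analogue of Theorem~\ref{thm:hard} holds for projection objectives given by their Gram matrices.

\appendices

\section{Proof of Theorem~\ref{thm:F}}\label{app:F}
\begin{IEEEproof}
We prove the guarantees for any ordered base, with $W$ in place of $f(G_K)$. Lemma~\ref{lem:back} with $E=\emptyset$ gives $f(O)\le S_Ka_1\le S_KW$.

By \eqref{F},
\begin{equation}\label{step}
f(t|E+s)\le\kappa\max\{f(t|E),f(s|E)\}.
\end{equation}
This also holds trivially if $s=t$ or if one of them is in $E$. A candidate at step $j+1$ is also a candidate at step $j$, so \eqref{step} gives $a_{j+1}\le\kappa a_j$.

Fix $\tau$, and put $b_l=\kappa^{\tau-l+1}a_l$ for $l\le\tau$. Then $b_1\ge\cdots\ge b_\tau$. Given $i$, let $l=\min(i,\tau)$. Lemma~\ref{lem:order} gives $f(o_i|G_{l-1})\le a_l$. For $j\ge l$ we also have $f(g_j|G_{j-1})\le a_j\le\kappa^{j-l}a_l$. Induction with \eqref{step} now gives $f(o_i|G_j)\le\kappa^{j-l+1}a_l$, and in particular
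\[
f(o_i|G_\tau)\le b_{\min(i,\tau)}.
\]
Since the $b_l$ are non-increasing, every $T\subset O$ with $|T|\le\tau$ satisfies
\[
\sum_{t\in T}f(t|G_\tau)\le\sum_{l\le\tau}b_l\le\kappa^\tau W.
\]

Add the elements of $T$ to $G_\tau$, always taking one of smallest gain. By \eqref{step}, each addition multiplies every remaining gain by at most $\kappa$. Hence $f(T|G_\tau)\le\kappa^{2\tau-1}W$. Applying Lemma~\ref{lem:back} with $E=G_\tau$ and $J=O$, we obtain
\[
f(O)\le f(G_\tau)+f(O|G_\tau)\le W+\frac{S_K}{S_\tau}\kappa^{2\tau-1}W,
\]
which is \eqref{tau}.

If $\varepsilon\ge1/6$, then $\beta\le1+\varepsilon\le7\varepsilon$, so $S_K=1+\beta S_{K-1}\le7L_{K-1}$. If $\varepsilon<1/6$, take $\tau=\min(K,\lceil1/(2\varepsilon)\rceil)$. Then
\[
\kappa^{2\tau-1}\le(1+\varepsilon)^{1+1/\varepsilon}\le(7/6)^7<3.
\]
If $\tau=K$, the factor in \eqref{tau} is at most $4$. Otherwise $S_\tau\ge\tau\ge1/(2\varepsilon)$, and the factor is at most
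\[
1+6\varepsilon S_K\le6L_K\le6\kappa L_{K-1}\le7L_{K-1}.
\]

For tightness, take $z_i=\theta^iy_i$ with $\theta<1$, and realize $F_1$ by Lemma~\ref{lem:real}. Adjoin a unit vector $g$ orthogonal to all the others, and extend the target so that $\langle\eta|g\rangle^2=1/\theta$. The objective stays in $\cF(\beta,\varepsilon)$ by Lemma~\ref{lem:closed}. Let $g$ and element $0$ form one part, and let the other $K-1$ parts be singletons. Forward regression takes $g$ first and ends with value $1/\theta$. The optimum is at least $\prod_{i=1}^{K-1}(1+z_i)$, which tends to $L_{K-1}$ as $\theta\to1$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:E}}\label{app:E}
\begin{IEEEproof}
We again work with any ordered base. The plan is to obtain one bound on $f(O)$ from each step $i$, by adding first the optimal elements $o_{i+1},\ldots,o_K$ and then those that $G_i$ may have blocked.

By \eqref{E}, $f(t|E+s)\le f(t|E)+\varepsilon f(s|E)$. Telescoping from $G_{j-1}$ and using Lemma~\ref{lem:order}, we get
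\begin{equation}\label{linear}
f(o_j|E)\le a_j+\varepsilon f(E)
\end{equation}
whenever $G_{j-1}\subset E\subset G_K\cup O$.

Fix $0\le i<K$. Put $M=G_i\cup\{o_{i+1},\ldots,o_K\}$, $J=\{o_1,\ldots,o_i\}$, and $x=f(M)$. Lemmas~\ref{lem:back} and~\ref{lem:order} give
\begin{equation}\label{x}
x\le W+S_{K-i}a_{i+1}.
\end{equation}
By \eqref{linear}, adding $o_j\in J$ to a set $E$ with $M\subset E\subset M\cup J$ gives a value of at most $\kappa f(E)+a_j$. So for $T\subset J$ with $|T|\le l$,
\begin{equation}\label{T}
f(M\cup T)\le\kappa^lx+\kappa^{l-1}W.
\end{equation}

Let $0<\delta\le1$ and $\tau=\lceil\delta/\varepsilon\rceil$, so that $\kappa^{\tau-1}\le e^\delta$. We claim that
\begin{equation}\label{key}
f(O)\le e^\delta L_i\,(x+W/\delta).
\end{equation}
If $i<\tau$, this follows from \eqref{T} with $T=J$ and $l=\tau-1$. Suppose that $i\ge\tau$. Since $\kappa^\tau-1\le\tau\varepsilon\kappa^{\tau-1}$, inequality \eqref{T} gives $f(T|M)\le e^\delta(\tau\varepsilon x+W)$ for $|T|\le\tau$. Using Lemma~\ref{lem:back}, $S_\tau\ge\tau$, and $1/\tau\le\varepsilon/\delta$, we find
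\[
f(O)\le x+f(J|M)\le x+e^\delta\varepsilon S_i(x+W/\delta).
\]
This proves \eqref{key}.

Substitute \eqref{x} into \eqref{key} and multiply by $y_{i+1}$. We have
\begin{align*}
y_{i+1}L_i&=L_{i+1}-L_i,\\
y_{i+1}L_iS_{K-i}&=\varepsilon\beta^iS_{K-i}\le L-1.
\end{align*}
Write $Y_k=y_1+\cdots+y_k$. Summing over $0\le i<k$ gives, for every $k\le K$,
\begin{equation}\label{sum}
e^{-\delta}Y_kf(O)\le\bigl[(1+1/\delta)(L_k-1)+L-1\bigr]W.
\end{equation}
With $k=K$ and $\delta=1/2$, this reads $\rho f(O)\le4\sqrt e\,W\le7W$.

For the asymptotic statement, fix $0<\omega<1$, and let $k<K$ be the largest index with $L_k-1\le\omega(L-1)$. Then $L_{k+1}\ge\omega L$, so
\[
Y_K-Y_k\le y_{k+1}+\frac{L-L_{k+1}}{L_{k+1}}\le\varepsilon+\frac1\omega.
\]
Since $Y_K\ge\ln L$, inequality \eqref{sum} yields
\[
W\ge\frac{e^{-\delta}}{1+(1+1/\delta)\omega}\left(1-\frac{\varepsilon+1/\omega}{\ln L}\right)\rho f(O).
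\]
Taking $\omega=\delta^2$ and $\delta=(\ln L)^{-1/3}$ gives $W\ge(1-o(1))\rho f(O)$.

For tightness, realize $F_2$ with $z_i=\theta^iy_i$ and $\theta<1$. Adjoin orthonormal vectors $g_1,\ldots,g_K$, orthogonal to the others, with $\langle\eta|g_i\rangle^2=y_i$. The objective stays in $\cE(\beta,\varepsilon)$ by Lemma~\ref{lem:closed}. Let part $i$ consist of $g_i$ and element $i$. As long as only adjoined vectors have been chosen, element $i$ has gain $z_i<y_i$. So forward regression takes every $g_i$ and ends with value $Y_K$. The optimum is at least $\prod_{i=1}^K(1+z_i)-1$, which tends to $L-1$ as $\theta\to1$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We first reduce the theorem to the construction of functions on $K$ elements.

\begin{Lemma}\label{lem:hide}
Let $F$ be a non-zero function in the given class on a set $V$ of $K$ elements, and put $w_i=F(\{i\})$. If $F(E)=\sum_{i\in E}w_i$ whenever $|E|\le m$, then $\alpha\le\sum_{i\in V}w_i/F(V)$.
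\end{Lemma}
\begin{IEEEproof}
Replace each $i\in V$ by a part of $N$ copies, each of weight $w_i$, so that $n=KN$. Let $O$ be a uniformly random base, identified with $V$. With $B=F(V)$ and $\delta>0$, define
\begin{align*}
f_O(E)&=\min\{B,\ F(E\cap O)+w(E\setminus O)+\delta|E|\},\\
f_*(E)&=\min\{B,\ w(E)+\delta|E|\}.
\end{align*}
By Lemma~\ref{lem:closed}, $f_O$ is in the class. Its optimum is $B$.

The two functions can differ at $E$ only if $|E|<B/\delta$ and $|E\cap O|\ge m+1$. For a fixed $E$, this has probability at most $(B/(\delta N))^{m+1}$. Fix the random bits of the algorithm and run it on $f_*$, counting its output as one more query. By the union bound, with probability $1-o(1)$ the function $f_O$ gives the same answer to all these queries. In that event the run on $f_O$ is identical, and its output has value at most $\sum_iw_i+\delta K$.

Averaging over $O$ and the random bits gives $\alpha B\le\sum_iw_i+\delta K+o(1)$. Let $N\to\infty$ and then $\delta\to0$.
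\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
Throughout, $z_i=y_i$ and $c_i=\ln(1+y_i)$. For $m=1$ the additivity hypothesis of Lemma~\ref{lem:hide} is automatic. The function $F_2$ then gives $\alpha\le\rho$, and $F_1$ gives part~2.

\emph{Part 1.} Put
\[
v_0=\ln L_m,\quad h(v)=e^{(v-v_0)_+},\quad\chi(v)=\int_0^vh(t)\,dt.
\]
By Lemma~\ref{lem:ridge}, $F(E)=\chi(c(E))$ is in $\cE(\beta,\varepsilon)$. If $|E|\le m$, then $c(E)\le v_0$, so $F(E)=c(E)$. The singleton values add up to $\ln L\le\rho(L-1)$. Since $h(v)\ge e^{v-v_0}$, we have $F(V)\ge(L-1)/L_m$. Hence
\begin{equation}\label{hardE}
\alpha\le L_m\frac{\ln L}{L-1}\le L_m\rho.
\end{equation}

\emph{Part 3.} Suppose first that $\varepsilon>1/m$. Since $\cE\subset\cF$, we may use \eqref{hardE}. Here $L_m\le2^m$ and
\[
\frac{\ln L}{L-1}\le\frac{1+\ln L}{L}\le m\,\frac{1+\varepsilon\ln L}{L},
\]
which gives the claim.

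Now suppose that $\varepsilon\le1/m$, and put $r=\lfloor1/\varepsilon\rfloor$. Then $r\ge m$, $r\ge1/(2\varepsilon)$, and $v_0\le m\varepsilon\le1$. If $K\le r$, then $L\le\kappa^r\le e$ and the claim is trivial. Otherwise let $V$ consist of a set $R$ of $r$ elements, with weights $\mu_j=m(1+j\varepsilon)$ for $j=1,\ldots,r$, and of $K-r$ further elements carrying $c_1,\ldots,c_{K-r}$. With $u=|E\cap R|$ and $v=c(E\setminus R)$, define
\[
F(E)=\mu(E\cap R)+u\chi(v)+(m-u)_+\min(v,v_0).
\]
Note that $\chi(v)-\min(v,v_0)=h(v)-1$. The gain of $s\in R\setminus E$ is therefore
\begin{align}
F(s|E)&=\mu_s+\chi(v)-\mathbf 1[u<m]\min(v,v_0)\nonumber\\
&\ge\mu_s+h(v)-1\ge\max\{m,h(v)\}.\label{core}
\end{align}
For fixed $E\cap R$, the derivative of $F$ in $v$ is $\max(u,m)$ for $v<v_0$ and $uh(v)$ for $v>v_0$. In particular, $F$ is non-decreasing. We check \eqref{B} and \eqref{F} for the three kinds of pair.
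\begin{itemize}
\item If $s,t\notin R$, then Lemma~\ref{lem:ridge} applies, because $e^{-v}$ times the derivative just computed is non-increasing.
\item If $s,t\in R$, then $\Delta\le v_0\le m\varepsilon$. By \eqref{core}, $p\ge m$ and $p-q=|\mu_s-\mu_t|\ge m\varepsilon$. So $\Delta\le\min(\varepsilon p,\,p-q)$.
\item If $s\in R$ and $t\notin R$, put $d=\chi(v+c_t)-\chi(v)$. Then $0\le\Delta\le d\le\varepsilon h(v)$, and
\[
F(t|E+s)\le\max(u+1,m)\,d\le rd\le h(v).
\]
By \eqref{core}, it follows that $p=F(s|E)\ge h(v)$. So $\Delta\le\varepsilon p$ and $\Delta+q\le p$.
\end{itemize}
Thus $F\in\cF(\beta,\varepsilon)$.

For $|E|\le m$ we have $F(E)=\mu(E\cap R)+mv$, which is additive. The singleton values add up to at most $2mr+m\ln L$. Moreover,
\[
F(V)\ge r+r\chi(\ln L_{K-r})\ge rL_{K-r}e^{-v_0}\ge rL/e^2,
\]
because $L\le\kappa^rL_{K-r}$. Lemma~\ref{lem:hide} gives $\alpha\le2e^2m(1+\varepsilon\ln L)/L$, and $2e^2<15$.

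\emph{Part 4.} Here $y_i=1/i$. On $V=\{0,\ldots,K-1\}$, define
\[
F(E)=\begin{cases}\Pi(E)+3/2,&0\in E,\\ \min\{3/2,\ \sum_{i\in E}1/i\},&0\notin E.\end{cases}
\]
Pairs $s,t\ge1$ satisfy \eqref{B} by Lemma~\ref{lem:ridge} if $0\in E$, and by Lemma~\ref{lem:closed} otherwise. For a pair $\{0,t\}$,
\[
F(0|E)\ge\Pi(E)\ge\max\{F(t|E),F(t|E+0)\}.
\]
So $F$ is non-decreasing and satisfies \eqref{B} with $\beta=1$, that is, $F\in\cF(1,1)$. It is additive on sets of at most two elements. Its singleton values add up to $5/2+\sum_{i=1}^{K-1}1/i\le4+\ln K$, and $F(V)=K+3/2$. Lemma~\ref{lem:hide} completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\begin{IEEEproof}
There are at most $K^{2^K}$ selectors. Each round deletes one element and makes $O(Kn)$ queries. This gives the query bound.

Here let $o_j$ denote the element of $O$ in $P_j$. For non-empty $A$, put $M_A=\{o_j:j\notin A\}$. Consider a selector for which $\sigma(A)$ maximizes $f(o_j|M_A)$ over $j\in A$. By Lemma~\ref{lem:back},
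\begin{align}
f(O)&\le f(M_A)+S_{|A|}f(o_{\sigma(A)}|M_A)\nonumber\\
&\le S_{|A|}f(M_A+o_{\sigma(A)}).\label{sel}
\end{align}

The loop for this selector stops only when some $D_j$ is empty, so an element of $O$ is eventually deleted. Consider the first round in which this happens, with its index $i$ and set $A$. All of $O$ was available to forward regression in this round, and $o_{\sigma(A)}\in G_i$. Each of the $K-i$ elements of $M_A$ was a candidate at step $i+1$. Monotonicity and Lemma~\ref{lem:back} therefore give
\[
f(M_A+o_{\sigma(A)})\le f(G_i\cup M_A)\le f(G_i)+S_{K-i}a_{i+1}.
\]
With \eqref{sel}, this shows that $f(O)\le U_i$. Since $i$ is a minimizer, $f(O)\le U_j$ for every $j$.

Let $W=f(G_K)$ be the value recorded in this round. Using $\beta^jS_{K-j}\le S_K$, we obtain
\[
\frac{\beta^j}{S_j}f(O)\le\beta^jW+S_Ka_{j+1},\qquad1\le j<K.
\]
Lemma~\ref{lem:back} also gives $f(O)\le S_Ka_1$. Adding this to the inequalities for $1\le j<k$ yields
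\[
\Bigl(1+\sum_{j=1}^{k-1}\frac{\beta^j}{S_j}\Bigr)f(O)\le(S_k+S_K)W.
\]
Finally, $\beta^j/S_j=S_{j+1}/S_j-1\ge\ln(S_{j+1}/S_j)$, so the sum on the left is at least $\ln S_k$.
\end{IEEEproof}

\end{document}
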